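# Scalable Stochastic Gradient Descent with Optimal Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many independent stochastic gradient runs of a given length must be combined to reach a given error with a given confidence. For long runs, we show that averaging $M$ runs of a clipped method with $T$ steps gives error less than $DV\big(1+\sqrt{2\ln(1/\delta)/M}\big)/\sqrt{T+1}$ with probability at least $1-\delta$. Here $D$ is the radius of the domain, and $V^2$ bounds only the second moment of the subgradients. No method can improve either of the constants $1$ and $2$, even for bounded subgradients. For short runs, we find the optimal number of runs up to a factor depending only on the dimension $p$, with no logarithmic gap. In this regime bounded subgradients do help: for $p\ge3$ they save exactly the power $p/2-1$ of a logarithm.

## 1 Introduction

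The cheapest way to parallelize stochastic gradient descent (SGD) is to let $M$ processes take $T$ steps each without communicating, and to combine their results once. Lee and Bockermann [7], refining Nesterov and Vial [12], proved that the average of the results has error below $\epsilon$ with probability at least $\beta$ when

$$T=\left\lceil \frac{32(DV)^2}{\epsilon^2}\right\rceil,\qquad M=\left\lceil \frac{8(DV)^2}{\epsilon^2}\,L\right\rceil,\qquad L:=\ln\frac1{1-\beta}. \tag{1}$$

They assume that every stochastic subgradient has norm at most $V$.

We ask which pairs $(T,M)$ are actually needed. The answer is governed by

$$z:=\frac{\epsilon\sqrt{T+1}}{DV}.$$

For $z>1$, averaging $\lceil 2L/(z-1)^2\rceil$ runs suffices in every dimension, under a second moment bound alone. Both the threshold $1$ and the factor $2$ are optimal. For $z<1$ the number of runs must depend on the dimension, and we find its exact order.

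Throughout, $\|\cdot\|$ is the Euclidean norm and $B$ is the closed unit ball.

### 1.1 Confidence of a Single Run

We minimize $f(w)=\mathbb E[F(w;\xi)]$ over a compact convex set $\mathcal W\subset\mathbb R^p$, where each $F(\cdot;\xi)$ is convex. Let $w^*$ be a minimizer and $f^*=f(w^*)$. We are given $w_1\in\mathcal W$ with $\mathcal W\subset w_1+DB$.

A query at $w\in\mathcal W$ returns $G(w;\xi)\in\partial F(w;\xi)$ for a fresh sample $\xi$, and $g(w):=\mathbb E[G(w;\xi)]\in\partial f(w)$. We consider two assumptions:

$$(\mathrm V_2):\ \ \sup_w\mathbb E\|G(w;\xi)\|^2\le V^2,\qquad\qquad (\mathrm V_\infty):\ \ \sup_{w,\xi}\|G(w;\xi)\|\le V.$$

The second is the assumption of [7], and it implies the first.

We modify SGD by damping large subgradients and pulling each iterate slightly toward $w_1$. Define

$$\psi(x):=\frac12\ln\frac{1+x+x^2/2}{1-x+x^2/2}.$$

Fix $\mu>0$, and put $n=T+1$ and $y_t=G(w_t;\xi_t)/(V\sqrt n)$. The update is

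$$v_{t+1}=w_t-\frac D\mu\,\psi\!\left(\frac{\mu\|y_t\|}{1+\mu\|y_t\|^2/2}\right)\frac{y_t}{\|y_t\|},\qquad w_{t+1}=\Pi_{\mathcal W}\!\left(w_1+\frac{v_{t+1}-w_1}{1+\mu/n}\right). \tag{2}$$

Here $\Pi_{\mathcal W}$ is the Euclidean projection, and $v_{t+1}=w_t$ if $y_t=0$. For small $y_t$, the first equation is approximately an SGD step of steplength $D/(V\sqrt n)$. With $T$ queries we obtain $w_1,\dots,w_n$, and we write $\bar w$ for their average.

**Theorem 1 (Confidence of a Single Average).** *Under $(\mathrm V_2)$, the quantity $\zeta:=\frac1n\sum_{t=1}^n f(w_t)-f^*\ge f(\bar w)-f^*$ satisfies*

$$\mathbb E\exp\left(\frac{\mu\sqrt n}{DV}\,\zeta\right)\le\exp\left(\mu+\frac{\mu^2}2\right).$$

The proof is in Appendix A.

The function $\psi$ belongs to the family of influence functions with which Catoni [1] attained the Gaussian constant for a scalar mean. Catoni and Giulini [2] apply such functions to the norm of a vector. In optimization there is a further difficulty: the correct scale for $\psi$ depends on the unknown and changing distance $\|w_t-w^*\|$. We show that one scale serves all distances, at a cost which the pull toward $w_1$ cancels. Regularization was used to cancel deviation terms by Zhang and Cutkosky [18].

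### 1.2 Confidence of an Aggregate of Long Runs

Let $\bar w^1,\dots,\bar w^M$ come from independent runs of (2), and let $\bar w_M^\circ$ be their average.

**Theorem 2 (Confidence of an Aggregate Average).** *Assume $(\mathrm V_2)$ and $z>1$, and take $\mu=z-1$. Then*

$$\mathbb P\big(f(\bar w_M^\circ)-f^*\ge\epsilon\big)\le e^{-M(z-1)^2/2},$$

*so $M=\lceil 2L/(z-1)^2\rceil$ runs give confidence $\beta$. Equivalently, for any $T,M,\beta$, the choice $\mu=\sqrt{2L/M}$ gives, with probability at least $\beta$,*

$$f(\bar w_M^\circ)-f^*<\frac{DV}{\sqrt{T+1}}\left(1+\sqrt{\frac{2L}M}\right). \tag{3}$$

The proof is in Appendix B. With the run length in (1), $\lceil L/10\rceil$ runs are enough.

To state the converse, we define a *method* as follows. It has $M$ runs, each making at most $T$ queries. A run chooses its queries from its own earlier answers and from random bits, which may be shared. An arbitrary reduce function then sees all queries and answers and returns $\hat w\in\mathcal W$. The method *succeeds* if $\mathbb P(f(\hat w)-f^*\ge\epsilon)\le1-\beta$ for every problem on $\mathcal W$ that satisfies the stated assumption.

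**Theorem 3 (Optimality of the Constants).** *Assume $(\mathrm V_\infty)$, $\mathcal W=w_1+DB$ and $\epsilon<DV$.*

*(a) In every dimension, if $L\ge1$, a successful method has*

$$MT\ge\frac{(\sqrt{2L-1}-1)^2}{\operatorname{artanh}^2\big(\epsilon/(DV)\big)}.$$

*(b) If $z<1$, then for every $M$ and $\beta\in(0,1)$, no method succeeds in sufficiently high dimension.*

The proof, in Appendix C, uses a standard two-point test and Nemirovski's construction [10]. By Theorems 2 and 3, the least number of runs is $(2+o(1))L/z^2$ under either assumption, as $\epsilon/(DV)\to0$, $z\to\infty$ and $L/z^2\to\infty$. We do not determine the best constant at a fixed $z>1$.

Dvurechensky, Gasnikov and Lagunovskaya [4] already reduced $M$ in (1) to $\lceil2L\rceil$, with $T=O((DV/\epsilon)^2)$. They require light tails, or higher moments together with a restricted confidence level. For finite variance, single clipped runs are known to attain the order $DV\sqrt{L/T}$, with larger or unspecified constants [8, 9, 13]. The closest precedent on exact constants is van Parys [16], who optimizes the failure exponent of a single stochastic subgradient run. We know of no earlier bound that attains the constants in (3) under $(\mathrm V_2)$, even for $M=1$.

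### 1.3 Confidence of an Aggregate of Short Runs

By Theorem 3(b), a guarantee for shorter runs must involve the dimension. Let $M^*$ be the least $M$ for which a successful method exists on every domain $\mathcal W\subset w_1+DB$ in $\mathbb R^p$. Define

$$k:=\begin{cases}1&\text{under }(\mathrm V_2),\\ \min\{T,\ \ln(e+1/z)\}&\text{under }(\mathrm V_\infty),\end{cases}\qquad \Phi:=\begin{cases}z^{-2}&\text{if }p\le2,\\ z^{-p}\,k^{1-p/2}&\text{if }p\ge3.\end{cases}$$

**Theorem 4 (Optimal Number of Short Runs).** *There are constants $c_p,C_p>0$, depending only on $p$, such that*

$$c_p\,L\,\Phi\le M^*\le C_p\,L\,\Phi$$

*under either assumption, whenever $T\ge1$, $z\le2$, $\epsilon\le DV/(2p+2)$ and $\beta\in[7/8,1)$.*

Appendices D and E give the two bounds. For example, with a number of runs of the order in (1), one query per run suffices for $p\le2$. For $p\ge3$, $O((DV/\epsilon)^{2-4/p})$ queries per run suffice.

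The exponent $\max\{p,2\}$ appears, up to logarithmic factors, in the work of Salehkaleybar, Sharifnassab and Golestani [14, 15]. Their machines see whole sample functions and are limited by message length. We borrow their multiresolution grid. Woodworth et al. [17] treat limited queries for smooth problems in high dimension.

The contribution of Theorem 4 is the exact order, including the confidence factor and the *negative* power of the logarithm. This power separates the two assumptions, which Theorems 2 and 3 show to be asymptotically equivalent for long runs.

## 2 Map and Reduce Functions

### 2.1 Long and Short Runs

For Theorem 2, the map function is (2) and the reduce function is an average. Apart from the query and the projection, a step costs $O(p)$ operations, as in ordinary SGD.

For Theorem 4 with $p\ge3$, each run chooses a random dyadic cube and measures a difference of objective values there. Some runs first apply (2) near their cube. The reduce function uses the measurements to follow shrinking sublevel sets with ellipsoids.

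The saving under $(\mathrm V_\infty)$ comes from the choice of cubes. If the sublevel sets are wide, coarse cubes suffice. If they are thin, a run can gain a small bias toward them at each of about $k$ scales, and these gains multiply. The resulting constant $C_p$ grows rapidly with $p$, so this construction is of theoretical interest. We report no experiments.

### 2.2 Support Vector Machines

Consider $F((v,b);(x,y))=\frac\lambda2\|v\|^2+\max\{0,1-y(\langle v,x\rangle+b)\}$ with $y=\pm1$. Then $(\mathrm V_2)$ holds with

$$V=\lambda\sup_{\mathcal W}\|v\|+(1+\mathbb E\|x\|^2)^{1/2}.$$

Thus Theorem 2 depends on the mean squared norm of the features, whereas (1) depends on their largest norm.

## A Confidence Bound for a Single Average

In all appendices we translate and rescale so that $w_1=0$ and $D=V=1$. Then $\|g\|\le1$ and $f$ is $1$-Lipschitz on $\mathcal W$.

The function $\psi$ is odd, and $\psi'(x)=(1-x^2/2)/(1+x^4/4)$. Also $0\le\psi(x)\le x$ for $x\ge0$.

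**Lemma 1.** *For $r\in[0,2]$, put $q=q_r:=\frac12\big(r^2+(r-1)^2\big)$. Then $e^{r\psi(x)}\le1+rx+qx^2$ for all real $x$.*

*Proof.* The right side is positive because $r^2<4q$. The function $\ln(1+rx+qx^2)-r\psi(x)$ vanishes at $0$, and its derivative is

$$\frac{x\,P(x)}{(1+rx+qx^2)(1+x^4/4)},$$

where

$$P(x)=(r-1)^2-r^2(r-1)x+x^2\left[\frac{r^2}2+\frac{r(1+2q)}4x+\frac q2x^2\right] \tag{4}$$

$$\phantom{P(x)}=\left(r-1-\frac{r^2x}2\right)^2+x^2\left[\frac{r^2(2-r^2)}4+\frac{r(1+2q)}4x+\frac q2x^2\right]. \tag{5}$$

The claim therefore holds on each of the half-lines $x\ge0$ and $x\le0$ on which $P\ge0$. This covers the first three of the following cases.

*Case $x\ge0$, $r\le\sqrt2$.* Every term in (5) is nonnegative.

*Case $x\le0$, $r\ge1$.* The first two terms in (4) are nonnegative. The bracket has discriminant $r^2[(1+2q)^2/16-q]$, which is negative because $q\in[1/2,5/2]$.

*Case $x\le0$, $r\le1$.* Put $m=r(1-r)\in[0,1/4]$. Then $q=1/2-m$ and $1-r^2/2\ge1/2+m$. The bracket in (5) has discriminant

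$$r^2\left[\frac{(1-m)^2}4-\Big(\frac12-m\Big)\Big(1-\frac{r^2}2\Big)\right]\le\frac{r^2m(5m-2)}4\le0.$$

*Case $x>0$, $\sqrt2\le r\le2$.* We must show that

$$\chi(r):=\frac{e^{r\psi(x)}-1-rx}{rx^2}\le\frac{q_r}r.$$

The power series of the exponential shows that $\chi$ is convex. The convex function $q_r/r=r-1+1/(2r)$ lies above its tangent at $\sqrt2$, which is $\ell(r)=3r/4+1/\sqrt2-1$. The first case gives $\chi(\sqrt2)\le\ell(\sqrt2)$. With $s=2-x$, direct substitution gives

$$\chi(2)=\frac s{2-2s+s^2}\le\frac1{2\sqrt2-2}=\ell(2).$$

Hence $\chi(r)\le\ell(r)\le q_r/r$ on $[\sqrt2,2]$. □

*Proof of Theorem 1.* Put $\Psi(v)=\frac\mu2\|v-w^*\|^2$ and $v_1=0$. For the analysis only, define $v_{n+1}$ by (2) using one extra sample.

Fix $t\le n$ and write $w=w_t$, $y=y_t$ and $u=w-w^*$. Define $r\ge0$ by

$$r^2=\|u\|^2+1-\|w^*\|^2=1+\|w\|^2-2\langle w,w^*\rangle.$$

Then $\|u\|\le r$ and $|r-1|\le\|w\|\le1$. Consequently

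$$q_r\le\tfrac12\big(r^2+\|w\|^2\big)=\tfrac12+\langle w,u\rangle. \tag{6}$$

Suppose $y\ne0$, and let $K=1+\mu\|y\|^2/2$, $x=\mu\|y\|/K$ and $s=-\langle y,u\rangle/\|y\|\in[-r,r]$. We have

$$\Psi(v_{t+1})-\Psi(w)=s\psi(x)+\frac{\psi(x)^2}{2\mu},\qquad\frac{\psi(x)^2}{2\mu}\le\frac{K-1}{K^2}\le\ln K.$$

Lemma 1 at $\pm x$ gives $e^{s\psi(x)}\le1+sx+q_rx^2$ for $s=\pm r$. By convexity this holds for all $s\in[-r,r]$. Multiplying by $K$ gives

$$e^{\Psi(v_{t+1})-\Psi(w)}\le1-\mu\langle y,u\rangle+\big(\mu/2+q_r\mu^2\big)\|y\|^2,$$

which is also true for $y=0$.

Let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. Using $(\mathrm V_2)$, the bound (6) and $\langle g(w),u\rangle\ge f(w)-f^*$, we obtain

$$\mathbb E_t\,e^{\Psi(v_{t+1})-\Psi(w)}\le\exp\left(-\frac\mu{\sqrt n}\big(f(w)-f^*\big)+\frac{\mu+\mu^2}{2n}+\frac{\mu^2}n\langle w,u\rangle\right).$$

Since $w=\Pi_{\mathcal W}(v_t/(1+\mu/n))$, we have $\langle v_t-w-\frac\mu nw,\,u\rangle\ge0$. Therefore

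$$\frac{\mu^2}n\langle w,u\rangle\le\mu\langle v_t-w,u\rangle\le\Psi(v_t)-\Psi(w).$$

The last two displays combine to

$$\mathbb E_t\exp\left(\Psi(v_{t+1})+\frac\mu{\sqrt n}\big(f(w_t)-f^*\big)\right)\le\exp\left(\Psi(v_t)+\frac{\mu+\mu^2}{2n}\right).$$

Iterate over $t=1,\dots,n$, and use $\Psi(v_{n+1})\ge0$ and $\Psi(v_1)\le\mu/2$. □

## B Confidence Bound for an Aggregate Average

*Proof of Theorem 2.* Let $\zeta_i$ be the value of $\zeta$ in run $i$. Independence, Theorem 1 and Markov's inequality give

$$\mathbb P\left(\frac1M\sum_{i=1}^M\zeta_i\ge\frac{1+\mu}{\sqrt n}\right)\le e^{M(\mu+\mu^2/2)-M\mu(1+\mu)}=e^{-M\mu^2/2}. \tag{7}$$

By convexity, $f(\bar w_M^\circ)-f^*\le\frac1M\sum_i\zeta_i$. The two choices of $\mu$ give the two statements. □

## C Lower Bounds on the Constants

*Proof of Theorem 3.* Write $w^{(1)}$ for the first coordinate of $w$.

(a) Take $F(w;\xi)=\xi w^{(1)}$, where $\xi\in\{-1,1\}$ has mean $\epsilon$ or $-\epsilon$. The errors of any point in these two problems sum to $2\epsilon$, so every output fails in at least one of them.

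Let $N=MT$ and $b=\operatorname{artanh}\epsilon$. A sequence of $N$ samples with sum $S$ has probability $2^{-N}(\cosh b)^{-N}e^{\pm bS}$. Summing the smaller of these two probabilities over all sequences gives

$$2(1-\beta)\ge(\cosh b)^{-N}\,\mathbb E_0e^{-b|S|}\ge e^{-Nb^2/2-b\sqrt N}.$$

Here $\mathbb E_0$ refers to uniform signs, and we used Jensen's inequality. Thus $(b\sqrt N+1)^2\ge2L+1-2\ln2\ge2L-1$.

(b) Choose $\tau>0$ with $(T+2)\tau<n^{-1/2}-\epsilon$. Let $e_1,\dots,e_n$ be uniformly random orthonormal vectors. Take the noiseless objective

$$f(w)=\max_{j\le n}\big(\langle e_j,w\rangle-j\tau\big),$$

and answer each query with the maximizing $e_j$ of least index. Then $f^*\le-n^{-1/2}$.

Consider a modified execution in which the $t$-th query of each run is answered using only the indices $j\le t$. Regard the output as a query with $t=n$. Each $t$-th query $w$ then depends only on $e_1,\dots,e_{t-1}$ and the random bits. For $j\ge t$, Chebyshev's inequality gives

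$$\mathbb P\big(|\langle e_j,w\rangle|\ge\tau/2\big)\le\frac4{\tau^2(p-T)}.$$

As $p\to\infty$, the probability that none of these events occurs tends to one. In that case the modified and true executions agree, and $f(\hat w)\ge-(T+2)\tau>f^*+\epsilon$. So for large $p$, some choice of the $e_j$ makes the failure probability exceed $1-\beta$. □

## D Confidence Bound for Short Runs

This appendix proves the upper bound in Theorem 4. Here and in Appendix E, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We also redefine $z=\epsilon\sqrt T\le2$, which changes $\Phi$ by a bounded factor.

For $x,x'\in\mathcal W$ and $U$ uniform on $[0,1]$, the variable

$$\big\langle G(x+U(x'-x);\xi),\ x'-x\big\rangle \tag{8}$$

has mean $f(x')-f(x)$ and second moment at most $\|x'-x\|^2$.

It suffices to use $C\Phi$ runs to find a point with error at most $\epsilon/2$, with probability at least $1-\alpha$, where $\alpha=1/(2p+2)$. To see this, produce $R=\lceil L/(2\alpha^2)\rceil$ such points independently. By the centerpoint theorem, their convex hull contains a point such that every closed half-space containing it contains at least $2\alpha R$ of them. We return this point; compare the Radon points of [6]. If its error exceeds $\epsilon/2$, separation from the sublevel set shows that at least $2\alpha R$ of the trials failed. By Hoeffding's inequality, this has probability at most $e^{-2\alpha^2R}\le1-\beta$.

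### D.1 The Reduce Function

Rounding by ellipsoids is classical in optimization from function values [11]. We use John's theorem [5]: every convex body in $\mathbb R^p$ lies between $o+AB$ and $o+pAB$ for some point $o$ and invertible matrix $A$.

Put $\rho=0$ if $p\le2$, and $\rho=\sqrt T/8$ otherwise. From now on $t$ denotes an accuracy level, and

$$\mathcal W_t=\{w\in\mathcal W:f(w)\le f^*+t\},\qquad K_t=\mathcal W_t+\rho tB.$$

A *$t$-frame* is an ellipsoid $o+AB$, with $A$ invertible, such that

$$o+AB\subset K_t\subset o+64pAB.$$

Let $\gamma=1/128$ and fix a finite $\gamma$-net of $64pB$. The *probes* of a frame are the sets $Q=o+A(y+\gamma B)$ with $y$ in the net. There are at most $C$ of them.

A *report* on $Q$ is a triple $(x_Q,w_Q,v_Q)\in Q\times\mathcal W\times\mathbb R$ with $\|x_Q-w_Q\|\le\rho t/16$. A family of reports is *accurate* if there is a number $b$ such that:

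- **(i)** every report has $f(w_Q)\le v_Q+b+t/16$;
- **(ii)** every probe $Q\subset K_{t/16}$ has a report, and that report has $v_Q+b\le f^*+t/8$.

**Lemma 2.** *From a $t$-frame and accurate reports, one can compute a point of $\mathcal W_{t/2}$ and a $(t/2)$-frame.*

*Proof.* Use affine coordinates in which the frame is $B$, and let $S=\frac{15}{16}w^*+\frac1{32}K_t$. By convexity,

$$S+4\gamma B\subset\tfrac{15}{16}w^*+\tfrac1{16}K_t\subset K_{t/16}.$$

So for each $y\in S+2\gamma B$, some probe lies in $y+2\gamma B\subset K_{t/16}$.

Let $v_{\min}$ be the least reported value. By (i) and (ii), $f^*-t/16\le v_{\min}+b\le f^*+t/8$. Select the reports with $v_Q\le v_{\min}+3t/16$. Every probe inside $K_{t/16}$ is selected. Every selected report has $f(w_Q)\le f^*+3t/8$, so $w_Q\in\mathcal W_{t/2}$ and $x_Q\in K_{t/2}$.

Let $\mathcal H\subset K_{t/2}$ be the convex hull of the selected $x_Q$. We have shown that $S+2\gamma B\subset\mathcal H+2\gamma B$. Comparing support functions gives $S\subset\mathcal H$.

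Let $o'+A'B\subset\mathcal H$ be the ellipsoid from John's theorem. Then

$$K_t-K_t\subset32(\mathcal H-\mathcal H)\subset64pA'B.$$

Since $o'\in K_t$ and $K_{t/2}\subset K_t$, this ellipsoid is a $(t/2)$-frame. □

The reduce function applies Lemma 2 at $t=2^i\epsilon$ for $i=I,I-1,\dots,0$, starting from a frame given below. Each stage has its own queries, which are made without knowledge of the frame. All runs can therefore execute concurrently.

It remains to produce, for any fixed $t$-frame, reports that are accurate with probability at least $1-\eta$, where $\eta=\alpha2^{-i-1}$.

### D.2 Dimensions One and Two

If $\mathcal W$ is a segment, replace it by the rectangle $\mathcal W\times[-1,1]$ and let $f$ ignore the new coordinate. We may thus assume that $\mathcal W$ is a convex body in the plane.

By John's theorem, an affine change of variables gives $B\subset\mathcal W\subset2B$. It multiplies subgradients by a matrix of norm at most $\sqrt2$. Since $f-f^*\le2$, the disk $B$ is a $t$-frame for all $t\ge2$. Let $I$ be least with $2^I\epsilon\ge2$.

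Stage $t$ queries $N=\lceil C/(\eta t^2)\rceil$ independent uniform points $Y_1,\dots,Y_N$ of $\mathcal W$. Given the frame, let $\ell=\|A\|\le2$ and $B_0=(1-\ell/2)o+(\ell/2)B\subset\mathcal W$.

For a probe $Q\subset\mathcal W$, let $X$ and $X'$ be independent and uniform on $Q$ and $B_0$. Then $\|X-X'\|\le131\ell$. Changing variables in (8) gives

$$\mathbb Ef(X)-\mathbb Ef(X')=\int_{\mathcal W}\langle g(w),J_Q(w)\rangle\,dw,$$

where $J_Q=\mathbb EJ_X$ and

$$J_x(w)=\frac{x-w}{|B_0|}\int_0^1\mathbf 1\Big\{x+\frac{w-x}u\in B_0\Big\}\frac{du}{u^3}.$$

The indicator forces $u\ge\|w-x\|/(131\ell)$. Thus $\|J_x(w)\|\le C/\|w-x\|$, and $J_x$ vanishes outside $x+131\ell B$. With $\tilde X$ an independent copy of $X$,

$$\int\|J_Q\|^2\le C\,\mathbb E\int_{X+131\ell B}\frac{dw}{\|w-X\|\,\|w-\tilde X\|}\le C\,\mathbb E\left[1+\ln\frac{131\ell}{\|X-\tilde X\|}\right]\le C.$$

The last step holds because the coordinate of $X$ along the long axis of $Q$ has density at most $C/\ell$.

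We report the center of $Q$ as both $x_Q$ and $w_Q$, together with

$$v_Q=\frac{|\mathcal W|}N\sum_{j=1}^N\big\langle G(Y_j;\xi_j),J_Q(Y_j)\big\rangle.$$

Put $b=\mathbb Ef(X')$. Then $v_Q+b$ has mean $\mathbb Ef(X)$ and variance at most $C/N$. By Chebyshev's inequality, all these estimates are within $t/16$ of their means with probability at least $1-\eta$. This gives (ii), and Jensen's inequality gives (i).

The stages use at most $C/\epsilon^2$ queries in total. These queries are nonadaptive, so they can be divided among $C/z^2$ runs.

### D.3 Steering a Run

Now let $p\ge3$, and write $r=\rho t$. Let $I$ be least with $\rho2^I\epsilon\ge2$. Then $r<4$ at every stage, and $(r/2)B$ is a frame at the first stage.

Fix a stage. Let $\kappa$ be the value of $k$ when $z$ is replaced by $t\sqrt T=8r$, and set

$$\bar h=r\sqrt\kappa,\qquad J=\Big\lfloor\frac\kappa{6p}\Big\rfloor,\qquad m=\Big\lfloor\frac T\kappa\Big\rfloor,\qquad\sigma=4^{-J}.$$

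Since $1\le\kappa\le\ln(e+1/(8r))$, we have $\bar h\le C\sqrt r$ and $\sigma^p\ge e^{-\kappa/4}\ge cr^{1/4}$. In particular,

$$\bar h\le C,\qquad\sigma^p\ge c\,\bar h^{1/2},\qquad\sigma\ge cr. \tag{9}$$

Under $(\mathrm V_\infty)$ we define a random *signal* $u$ at each point $x\in\mathbb R^p$.

- If $x\notin\mathcal W$, then $u$ has length $1/2$ and points from $x$ toward $\Pi_{\mathcal W}(x)$.
- If $x\in\mathcal W$, start from $u=0$ and repeatedly subtract $G(x;\xi)/(16\sqrt m)$. Stop after $m$ queries, or as soon as $\|u\|>1/4$.

In both cases $\|u\|\le1/2$. Let $\bar u(x)$ be the mean signal. For $x\in\mathcal W$, Wald's identity gives

$$\bar u(x)=-a(x)g(x),\qquad c\min\{\sqrt m,\ 1/\|g(x)\|\}\le a(x)\le\sqrt m, \tag{10}$$

where $16\sqrt m\,a(x)$ is the expected number of queries. For the lower bound, consider the first $\min\{m,\lfloor\sqrt m/\|g(x)\|\rfloor\}$ steps. Their total drift is at most $1/16$. By Doob's inequality, their martingale part stays within $3/16$ with probability at least $8/9$.

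A run *steers* as follows. Put $X_0=0$ and $s_i=2^{-i}$, and let

$$X_{i+1}=X_i+\tfrac{\sqrt3}2s_iZ_i,\qquad0\le i<2J.$$

For even $i$, $Z_i$ is standard normal. For odd $i$, the run computes a signal $u$ at $X_i$ and draws $Z_i$ from the density $(1+\langle u,v/\|v\|\rangle)\varphi_1(v)$. Here $\varphi_s$ is the density of $\mathcal N(0,s^2\mathrm I)$. Such linear tilts are familiar from stochastic localization [3].

The run *lands* at $Y=X_{2J}+2\sigma Z$, with $Z$ standard normal. Steering uses at most $Jm\le\lfloor T/3\rfloor$ queries. Under $(\mathrm V_2)$ we have $J=0$, and no signal is needed.

**Lemma 3.** *Let $\omega$ be the shortest semi-axis of a $t$-frame. Every cube $S$ of side $h$ that meets $K_t$ satisfies*

$$\mathbb P(Y\in S)\ge c\,e^{c\bar h/\omega}\min\{h,\sigma\}^p.$$

*Proof.* The set $K_t$ contains a ball of radius $r$ and lies in a slab of width $\Omega=128p\omega$. Thus $\theta:=\sqrt m\,t/\Omega\le4$. Since $m\ge T/(2\kappa)$, we also have $J\theta\ge c\bar h/\omega-4$.

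We will prove that

$$\mathbb E\,\varphi_\sigma(y-X_{2J})\ge c\,e^{cJ\theta}\qquad\text{for every }y\in\mathcal W_t. \tag{11}$$

This suffices. By (9), $S$ contains a cube of side $\min\{h,\sigma\}$ all of whose points $y'$ lie within $C\sigma$ of one $y\in\mathcal W_t$. For these points, $\varphi_{2\sigma}(y'-x)\ge c\varphi_\sigma(y-x)$ for all $x$.

The bound (11) is immediate if $J=0$. So assume $J\ge1$, and fix $y\in\mathcal W_t$.

*Step 1: the direction of the signal.* By (10) and the definition of the signal outside $\mathcal W$,

$$\langle\bar u(x),y-x\rangle\ge-\sqrt m\,t\qquad\text{for all }x. \tag{12}$$

We claim that for each $s>0$ there is a unit vector $e$ such that

$$\langle\bar u(x),y-x\rangle\ge cs\,\big(\theta-2\sqrt m\,t/s\big)_+\qquad\text{whenever }\langle x-y,e\rangle\ge2s. \tag{13}$$

Suppose first that $y+sB\not\subset\mathcal W$. Separation gives $e$ with $\langle w-y,e\rangle\le s$ on $\mathcal W$. The points $x$ in (13) are then at distance at least $s$ from $\mathcal W$, so the left side is at least $s/2$.

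Suppose next that $y+sB\subset\mathcal W$, and let $x_0$ maximize $f$ on this ball. If $e_0$ is the unit normal of the slab, convexity gives

$$f(w)-f^*\ge t\big(|\langle w-w^*,e_0\rangle|/\Omega-1\big)\qquad(w\in\mathcal W).$$

Applying this at $y\pm se_0$ gives $f(x_0)-f(y)\ge t(s/\Omega-2)_+$.

Take $e=g(x_0)/\|g(x_0)\|$, or any unit vector if $g(x_0)=0$. Let $x$ be as in (13). If $x\notin\mathcal W$, the supporting hyperplane at $\Pi_{\mathcal W}(x)$ separates $x$ from $y+sB$, so the left side is again at least $s/2$. If $x\in\mathcal W$, then $f(x)\ge f(x_0)$, and so $\langle g(x),x-w\rangle\ge0$ for all $w\in y+sB$. Hence

$$\langle g(x),x-y\rangle\ge\max\big\{s\|g(x)\|,\ t(s/\Omega-2)_+\big\}.$$

Together with (10) and $\theta\le4$, this proves (13).

*Step 2: a change of measure.* Put $\bar u_i=\bar u$ for odd $i$ and $\bar u_i=0$ for even $i$. The chain $(X_i)$ has transition densities

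$$P_i(x,x')=\Big(1+\Big\langle\bar u_i(x),\frac{x'-x}{\|x'-x\|}\Big\rangle\Big)\varphi_{\sqrt3s_i/2}(x'-x).$$

Let $b_i(x,\cdot)$ be the density of $\mathcal N\big(y+\frac14(x-y),\frac3{16}s_i^2\mathrm I\big)$. The Gaussian product formula reads

$$\varphi_{\sqrt3s_i/2}(x'-x)\,\varphi_{s_{i+1}}(y-x')=\varphi_{s_i}(y-x)\,b_i(x,x').$$

Let $\Gamma_i(x)\in[-\frac12,\frac12]$ be the mean of the inner product in $P_i$ when $x'\sim b_i(x,\cdot)$. Then

$$P_i(x,x')\,\varphi_{s_{i+1}}(y-x')=\varphi_{s_i}(y-x)\,\big(1+\Gamma_i(x)\big)\,\tilde P_i(x,x')$$

for a transition density $\tilde P_i\le3b_i$. For even $i$ we have $\tilde P_i=b_i$ and $\Gamma_i=0$.

Write $\tilde{\mathbb E}$ for expectation under the kernels $\tilde P_i$. Telescoping and Jensen's inequality give

$$\mathbb E\,\varphi_\sigma(y-X_{2J})\ge\varphi_1(y)\exp\Big(\sum_{i\text{ odd}}\tilde{\mathbb E}\ln\big(1+\Gamma_i(X_i)\big)\Big). \tag{14}$$

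The vector $\mathbb E[(v+Z)/\|v+Z\|]$ is the gradient of the radial function $v\mapsto\mathbb E\|v+Z\|$, whose Hessian is bounded and positive definite. It follows that

$$\Gamma_i(x)=\nu\Big(\frac{\|y-x\|}{s_i}\Big)\frac{\langle\bar u_i(x),y-x\rangle}{s_i}, \tag{15}$$

where $\nu$ is a bounded, positive, continuous function on $[0,\infty)$ that depends only on $p$.

*Step 3: the gain at each scale.* Let $R_i=\|X_i-y\|^2/s_i^2$. Under $b_i$, the conditional mean of $R_{i+1}$ is $R_i/4+3p/4$. Since $\tilde P_i\le3b_i$ and $R_0\le1$, induction gives $\tilde{\mathbb E}R_i\le9p$.

Fix an odd $i$. Under the new measure, $R_{i-1}\le18p$ with probability at least $1/2$, and the next step has the Gaussian kernel $b_{i-1}$. So $X_i\in y+3s_ie+s_iB$ with probability at least $c$, where $e$ comes from (13) with $s=s_i$.

For $|\Gamma|\le1/2$ we have $\ln(1+\Gamma)\ge\Gamma_+/2-2\Gamma_-$. Thus (12), (13) and (15) give

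$$\tilde{\mathbb E}\ln\big(1+\Gamma_i(X_i)\big)\ge c\theta-C\sqrt m\,t/s_i.$$

Finally, $\sum_{i<2J}\sqrt m\,t/s_i\le8r/\sigma\le C$ by (9). Substituting in (14) proves (11). □

### D.4 Reports in Dimension Three and Above

Consider the dyadic cubes of side $h_j=2^{-j}$, $j\ge0$. For such a cube $S$, let $x_S$ be its center and $w_S=\Pi_{\mathcal W}(x_S)$. Let $S^+$ be its parent, with the convention $w_{S^+}=0$ at level $0$. Then $\|w_S-w_{S^+}\|\le\sqrt p\,h_j$.

*The runs.* Put $\Lambda=C_0/\eta$, where $C_0$ and $C_1$ below are sufficiently large constants. At each level with $h_j\ge\gamma r/(128p^{3/2})$, launch

$$M_j=\left\lceil C_1\Lambda\kappa\,\bar h^{-p}\min\{h_j/\bar h,\ \bar h/h_j\}^{1/4}\right\rceil$$

runs of each of two kinds. Each run steers and takes the level-$j$ cube $S$ in which it lands.

- An *edge run* estimates $f(w_S)-f(w_{S^+})$ by averaging $\lceil T/3\rceil$ copies of (8).
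- A *leaf run* forms $\mathcal W'=\mathcal W\cap(x_S+\frac r{16}B)$ and stops if this set is empty. Otherwise it applies (2) on $\mathcal W'$ from $w_S$, with $D=r/16$, $\mu=1$ and $\lfloor T/3\rfloor$ queries, obtaining $\bar w$. It then estimates $f(\bar w)-f(w_S)$ from $\lceil T/3\rceil$ copies of (8).

Each run makes at most $T$ queries. By (9), $\kappa\bar h^{-p}=r^{-2}\bar h^{2-p}\ge cr^{-2}$, and there are at most $Cr^{-2}$ levels. So the stage uses at most $C\eta^{-1}r^{-2}\bar h^{2-p}$ runs. Since $\bar h$ increases with $t$, all stages together use at most $C\sum_i2^i4^{-i}\Phi\le C\Phi$ runs.

*The reports.* Fix a frame, whose shortest semi-axis satisfies $r/(64p)\le\omega\le5$. Let $\ell$ be least with $\sqrt p\,h_\ell\le\gamma\omega$. Then $h_\ell>\gamma\omega/(2\sqrt p)$, so the levels $0,\dots,\ell$ were all launched.

For a probe $Q$, let $S_0\supset\dots\supset S_\ell$ be the cubes containing its center. Note that $S_\ell\subset Q$. Put

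$$N_j=\left\lceil\Lambda\,(h_j/r)^2(h_j/h_\ell)^{1/4}\right\rceil\ge c\Lambda4^{\ell-j}.$$

For large $C_0$, rounding up at most doubles this number.

We report on $Q$ if at least $N_j$ level-$j$ edge runs landed in $S_j$ for every $j\le\ell$, and at least $N_\ell$ level-$\ell$ leaf runs were completed in $S_\ell$. In each group we use exactly the required number of runs, taken in order of index.

Let $x_Q=x_{S_\ell}$, and let $w_Q$ be the average of the leaf outputs $\bar w$. Let $v_Q$ be the sum of the $\ell+1$ mean edge estimates and the mean leaf estimate. Then $\|x_Q-w_Q\|\le r/16$, as a report requires.

*Enough runs land.* Suppose $Q\subset K_{t/16}$. Then every $S_j$ meets $K_t$, and the set $\mathcal W'$ of $S_\ell$ meets $\mathcal W_{t/16}$. Put $x=\bar h/h_\ell$ and $u=\bar h/h_j\le x$. Since $p\ge3$,

$$\frac{N_j}{M_j}\le\frac2{C_1}h_j^p\,u^{p-2}\Big(\frac xu\Big)^{1/4}\max\Big\{u,\frac1u\Big\}^{1/4}\le\frac2{C_1}(1+x)^p\,h_j^p\min\{1,u\}^{1/2}.$$

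By (9),

$$h_j^p\min\{1,u\}^{1/2}\le\min\{h_j^p,\ \bar h^{1/2}\}\le C\min\{h_j,\sigma\}^p.$$

Also $(1+x)^p\le Ce^{c\bar h/\omega}$, because $h_\ell\ge c\omega$. For large $C_1$, Lemma 3 therefore shows that the expected number of level-$j$ runs of each kind landing in $S_j$ is at least $2N_j$. By Chebyshev's inequality, $Q$ lacks a report with probability at most $\sum_j4/N_j\le C/\Lambda$.

*The reports are accurate.* Condition on all landing points, and consider a reported probe $Q$. Let $F_Q\ge f(w_Q)$ be the mean of $f$ over the leaf outputs used, and put $b=f(0)$.

The differences being estimated telescope to $F_Q-b$. So $v_Q+b-F_Q$ is a sum of uncorrelated centered errors, with variance at most

$$C\sum_{j\le\ell}\frac{h_j^2}{TN_j}+\frac{Cr^2}{TN_\ell}\le\frac{Ct^2}\Lambda.$$

Hence $|v_Q+b-F_Q|\le t/32$, except with probability $C/\Lambda$.

By (7) with $\mu=1$, except with probability $e^{-N_\ell/2}\le C/\Lambda$, we also have

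$$F_Q\le\min_{\mathcal W'}f+\frac{2r}{16}\sqrt{\frac3T}\le\min_{\mathcal W'}f+\frac t{32}.$$

These two bounds give (i) and (ii). For large $C_0$, a union bound over the probes makes the total failure probability at most $\eta$. This proves the upper bound in Theorem 4. □

## E Lower Bound for Short Runs

*Proof.* Let $\mathcal W=B$. Let $H$ be convex and $s$-Lipschitz, where $s\le1/(2p+2)$, and let $H'$ be a selection of its subgradients.

Take $\xi$ uniform on $B$, and an independent $b\sim\mathrm{Bernoulli}(\pi)$ that is revealed with each answer. Put $a(\xi)=(p+1)(1-\|\xi\|)_+$, which has mean one, and define

$$F(w;\xi,b)=b\,\pi^{-1/2}\big(\langle\xi,w\rangle+a(\xi)H(w)\big).$$

This function is convex in $w$, and $f=\sqrt\pi\,H$.

The map $\xi\mapsto\xi+a(\xi)H'(w)$ is the identity plus a $\frac12$-Lipschitz map, and it fixes every point outside $B$. It is therefore a bi-Lipschitz bijection of $B$, with Jacobian within $(p+1)s$ of $1$. So $(\mathrm V_2)$ holds, and $(\mathrm V_\infty)$ holds if $\pi=1$.

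Given $b=1$, the density of an answer relative to the case $H=0$ lies in $[2/3,2]$ and is within $Cs$ of $1$. For two choices of $H$, the Kullback–Leibler divergence between such answers is thus at most $Cs^2$. It is zero at points where the subgradients agree.

Suppose the errors of every point in two problems sum to at least $2\epsilon$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ shows that the two laws of a successful method's transcript satisfy

$$\mathrm{KL}\ge L-\ln4\ge L/3. \tag{16}$$

Taking $\pi=1$ and $H=\pm\epsilon w^{(1)}$ gives $M\ge cL/z^2$. This settles $p\le2$.

For $p\ge3$, take $\pi=1$ under $(\mathrm V_\infty)$ and $\pi=1/T$ under $(\mathrm V_2)$. Set

$$s=\frac1{(2p+2)\sqrt{\pi Tk}},\qquad h=\frac{3\epsilon}{\sqrt\pi\,s}=6(p+1)z\sqrt k.$$

If $h>1/4$, then $\Phi\le Cz^{-2}$ and we are done. Otherwise choose $\Theta\subset\frac12B$ with $ch^{-p}\le|\Theta|\le Ch^{-p}$, such that the open balls of radius $2h$ about its points are disjoint. For $\theta\in\Theta$, let

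$$H_\theta^\pm(w)=s\max\Big\{\|w-\theta\|,\ h\pm\tfrac12(w-\theta)^{(1)}\Big\}.$$

Outside the ball about $\theta$, both functions equal $s\|w-\theta\|$, and we give them the same subgradients. Their sum is at least $2sh$ everywhere, and each has minimum at most $2sh/3$. So (16) applies to each pair.

Consider one run. Let $N$ count its queries with $b=1$, and let $N_\theta$ count those of them in the ball about $\theta$. Then $\sum_\theta N_\theta\le N$. Write $\mathbb E_\theta$ and $\mathbb E_0$ for expectations under $H_\theta^+$ and $H=0$, and $R_\theta$ for the corresponding likelihood ratio of this run's transcript. We claim that

$$\frac1{|\Theta|}\sum_\theta\mathbb E_\theta N_\theta\le\frac{C\pi T}{|\Theta|}. \tag{17}$$

Under $(\mathrm V_2)$, we have $R_\theta\le2^N$ with $N\sim\mathrm{Binomial}(T,1/T)$. So $\sum_\theta\mathbb E_\theta N_\theta\le\mathbb E_0[N2^N]\le2e$, which proves (17).

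Under $(\mathrm V_\infty)$, $R_\theta$ is a product of at most $T$ factors $1+X$, where $X$ is conditionally centered under $\mathbb E_0$ and $|X|\le Cs$. Put $q=2+\ln|\Theta|$. Hoeffding's lemma and the pointwise bound give

$$\big(\mathbb E_0R_\theta^q\big)^{1/q}\le\exp\big(C\min\{qs^2T,\ sT\}\big)\le\exp\Big(C\min\big\{q/k,\ \sqrt{T/k}\big\}\Big)\le C.$$

The last step holds because either $k=T$ or $k=\ln(e+1/z)\ge cq$.

Now apply Hölder's inequality jointly over a uniform $\theta$ and the transcript. Since $N_\theta/T\le1$,

$$\frac1{|\Theta|}\sum_\theta\mathbb E_0\Big[R_\theta\frac{N_\theta}T\Big]\le C|\Theta|^{-1+1/q}\le\frac C{|\Theta|}.$$

This proves (17) in the second case.

Summing (17) over the $M$ runs and using the chain rule, we find some $\theta$ for which

$$\mathrm{KL}\le\frac{Cs^2M\pi T}{|\Theta|}\le\frac{CMh^p}k.$$

By (16), $M\ge cLkh^{-p}\ge cL\,z^{-p}k^{1-p/2}$. □
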